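# A Spectral Theorem for Convex Functions Satisfying Hilbert's Resolvent Identity

Claude

*Autonomous unpublished manuscript*

Let $\varphi$ be a proper, lower semicontinuous, convex function on a real Hilbert space, with proximal mappings $J_t$. We prove that Hilbert's identity $(t-s)J_sJ_t=tJ_t-sJ_s$ holds for one pair $s\ne t$ if and only if $\varphi$ is an affine function plus a normalized integral of squared distances to a chain of closed convex sets whose projections have orthogonal increments. The chain, taken right-continuous, is unique and carries a functional calculus. No homogeneity, smoothness, or compactness is assumed. When $\varphi$ has dense domain, the same class is characterized by a superposition principle for the gradient flow, and also by the Laplace transform formula for the resolvent.

## I. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $\varphi:H\to(-\infty,\infty]$ is proper, lower semicontinuous, and convex. For $t>0$, let $J_tx$ be the point $y$ which minimizes $\varphi(y)+\|x-y\|^2/(2t)$. The maps $J_t=(I+t\partial\varphi)^{-1}$ are Moreau's *proximal mappings* [11], or the *resolvents* of $\partial\varphi$. If $\varphi$ is the quadratic form of a non-negative self-adjoint operator, they are linear resolvents. If $\varphi$ is the indicator function of a closed convex set, each of them is the nearest-point projection onto that set. In both cases they satisfy *Hilbert's identity*

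$$(t-s)\,J_sJ_t=tJ_t-sJ_s, \tag{$*$}$$

where the product is composition. For a general convex function this identity fails.

QUESTION 1. *Which convex functions satisfy $(*)$, and is there a spectral theorem for them?*

The question is suggested by the work of Ingram and Marsh [9]. They isolated the part of linearity and symmetry that survives for a projection $T$ onto a closed convex cone, and used it to characterize these projections among continuous, idempotent, positively homogeneous maps. They also proposed passing from cones to convex sets, with a view to the convexity problem for Chebyshev sets, for which counterexamples have now been given [2]. One consequence of their axioms [9, Theorem 1.1(vi)] is

$$T(\tfrac12x+\tfrac12Tx)=\tfrac12Tx+\tfrac12T^2x\qquad(x\in H). \tag{$**$}$$

This equation holds for projections onto all closed convex sets, and also for all linear operators. We keep it and discard both idempotence and homogeneity. In place of symmetry we assume that $T$ is proximal, which for a linear operator means symmetric with $0\le T\le I$.

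Our main result, Theorem 2, answers Question 1. Equation $(**)$ for $T=J_1$ is equivalent to $(*)$ for any one pair $s\neq t$, and either is equivalent to a spectral representation. If $\varphi$ attains its minimum, the representation is

$$\varphi(x)=\min\varphi+\frac12\int_0^\infty \operatorname{dist}(x,C_\lambda)^2\,d\lambda,\qquad J_tx=\int_0^\infty\frac{t\,P_\lambda x}{(1+t\lambda)^2}\,d\lambda .$$

Here the $C_\lambda$ are increasing closed convex sets whose projections $P_\lambda$ have orthogonal increments. In general a linear term and a normalization at $\lambda=0$ are needed. Theorem 3 gives the corresponding result for gradient flows when $\varphi$ has dense domain.

The closest earlier work is that of Zarantonello [15]. He introduced spectral resolutions made of projections onto convex *cones* and built nonlinear operators by integrating them. Section II extends that construction to convex sets. Our main concern is the converse, in which the resolution must be recovered from an identity satisfied by the operator. Zarantonello's order on conical projections is studied further in [3], and sums of projections onto convex sets in [4]. A different nonlinear spectral theory, for functionals homogeneous of degree one, is developed in [7]. Our use of positive polynomials follows the classical linear proof [14]. The new difficulty is that composition does not distribute over sums, so neither positivity nor multiplicativity of the polynomial calculus is available at the outset.

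## II. SPECTRAL RESOLUTIONS AND THEIR INTEGRALS

By a *gradient* we mean a Lipschitz map $F:H\to H$ which is the gradient of a real function. It is a *positive gradient* if it is also monotone, that is, $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. The first lemma collects standard facts; see [5, 11], and [1] for part (iv).

LEMMA 1. (i) *$y=J_tx$ if and only if $(x-y)/t\in\partial\varphi(y)$. Both $J_t$ and $I-J_t$ are non-expansive positive gradients. Any one $J_t$ determines $\varphi$ up to an additive constant.*

(ii) *The projection $P$ onto a non-empty closed convex set $C$ is characterized by $Px\in C$ and $\langle x-Px,z-Px\rangle\le0$ for $z\in C$. The gradient of $\frac12\operatorname{dist}(\cdot,C)^2$ is $I-P$.*

(iii) *A Lipschitz map $F$ is a gradient if and only if $\oint\langle F\gamma,d\gamma\rangle=0$ for every closed Lipschitz curve $\gamma$.*

(iv) *A positive gradient with Lipschitz constant $L$ satisfies $\|Fx-Fy\|^2\le L\langle Fx-Fy,x-y\rangle$.*

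(v) *If $F-\varepsilon I$ is a positive gradient for some $\varepsilon>0$, then $F$ is bijective and $F^{-1}$ is a positive gradient.*

Let $C_\lambda$, $\lambda>0$, be non-empty closed convex sets with projections $P_\lambda$. Write $R_\lambda=I-P_\lambda$ and $d_\lambda(x)=\|R_\lambda x\|$. These sets, together with a vector $v\in H$, form a *spectral resolution* if

(R1) $\langle x-P_\mu x,\,P_\mu x-P_\lambda x\rangle=0$ for all $x\in H$ and $\lambda<\mu$,

(R2) $C_\lambda=\bigcap_{\mu>\lambda}C_\mu$ for all $\lambda$,

(R3) $\int_0^1\lambda\, d_\lambda(0)^2\,d\lambda<\infty$,

(R4) $C_\lambda+\mathbf Rv=C_\lambda$ for all $\lambda$.

The *energy* of the resolution is

$$E(x)=\langle v,x\rangle+\frac12\lim_{\varepsilon\downarrow0}\int_\varepsilon^\infty\big(d_\lambda(x)^2-\mathbf 1_{\{\lambda<1\}}\,d_\lambda(0)^2\big)\,d\lambda. \tag{1}$$

Lemma 3 shows that the limit exists in $(-\infty,\infty]$.

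The spectral subspaces of a non-negative self-adjoint operator form a resolution, and so does any constant family $C_\lambda=C$, in both cases with $v=0$. Here are two further examples with $v=0$. Only (R1) needs checking.

EXAMPLE 1. Suppose $a_1,\dots,a_k\in H$ satisfy $\langle a_i,a_j\rangle\le0$ for $i\ne j$, and let $\lambda_1,\dots,\lambda_k>0$. Put
$$C_\lambda=\{x:\langle a_i,x\rangle\le1\text{ whenever }\lambda_i>\lambda\}.$$
For instance, one may start with a regular simplex and remove its constraints one at a time.

For $\lambda<\mu$, write $R_\lambda x=\sum\alpha_ia_i$ and $R_\mu x=\sum\beta_ia_i$, with non-negative multipliers supported on the respective active constraints. Let $e=P_\lambda x-P_\mu x=\sum(\beta_i-\alpha_i)a_i$ and $w=\sum(\beta_i-\alpha_i)^+a_i$. If $\beta_i>0$, then $\langle a_i,e\rangle\le0$. Hence $\|w\|^2\le\langle w,e\rangle\le0$, and so $\sum(\beta_i-\alpha_i)^+=\langle w,P_\mu x\rangle=0$. Thus $\beta_i>0$ implies $\alpha_i>0$, and then $\langle a_i,e\rangle=0$. This is (R1).

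EXAMPLE 2. In $L^2(0,1)$, let $C_\lambda$ consist of the functions which are non-decreasing on $(\lambda,1)$, with $C_\lambda=H$ for $\lambda\ge1$. Let $X$ be a primitive of $x$. Then $P_\lambda x=X_\lambda'$, where $X_\lambda$ is obtained by replacing $X$ on $[\lambda,1]$ by its greatest convex minorant there (see [12]). Let $\lambda<\mu<1$. On each component of $\{X>X_\mu\}$, both $P_\lambda x$ and $P_\mu x$ are constant and $x-P_\mu x$ has integral zero. Elsewhere $x=P_\mu x$ almost everywhere. This gives (R1).

Now fix a resolution and a point $x$. By (R1),
$$\langle R_\lambda x,R_\mu x\rangle=d_\mu(x)^2\qquad(\lambda\le\mu).$$
It follows that $P_\mu x$ converges as $\mu\downarrow\lambda$. The limit lies in $C_\lambda$ by (R2) and is within $d_\lambda(x)$ of $x$, so it equals $P_\lambda x$. Hence there is a measure $m_x$ on $(0,\infty]$ with $m_x((\lambda,\infty])=d_\lambda(x)^2$. The assignment $\mathbf 1_{(\lambda,\infty]}\mapsto R_\lambda x$ preserves inner products, so it extends to a linear isometry
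$$L^2(m_x)\to H,\qquad h\mapsto\int h\,d\xi_x .$$
This is the usual integral for an orthogonally scattered measure [10]. Its range is orthogonal to $v$ by (R4). Since $|d_\lambda(x)-d_\lambda(0)|\le\|x\|$, condition (R3) is equivalent to $\min(\lambda,1)\in L^2(m_x)$.

Call a bounded Borel function $f$ on $[0,\infty]$ *admissible* if $f(0)=1$ and $f$ has a finite right derivative at $0$. For such $f$ define
$$\Phi(f)x=x+f'(0)v+\int(f-1)\,d\xi_x .$$
The map $\Phi$ preserves affine combinations.

LEMMA 2. *Let $f,g$ be admissible, with $g\ge0$, and let $y=\Phi(g)x$. Then $m_y=g^2m_x$, and $\int h\,d\xi_y=\int hg\,d\xi_x$ for $h\in L^2(m_y)$. In particular, $\Phi(f)\Phi(g)=\Phi(fg)$.*

*Proof.* All the assertions follow from

$$R_\lambda y=\int\mathbf 1_{(\lambda,\infty]}\,g\,d\xi_x\qquad(\lambda>0). \tag{2}$$

First let $g=1$ on $[0,\mu]$ and $g=c>0$ on $(\mu,\infty]$. With $p=P_\mu x$, we have $y=p+c(x-p)$ and $P_\mu y=p$. We must show that $P_\lambda y=P_\lambda x$ for $\lambda<\mu$, and that $P_\lambda y=p+c(P_\lambda x-p)$ for $\lambda>\mu$.

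Let $\lambda<\mu$. We may assume $x\ne p$. By (R1), both $P_\lambda x$ and $P_\lambda y$ lie in the hyperplane $\Pi$ through $p$ orthogonal to $x-p$. By Pythagoras' theorem, each is the point of $C_\lambda\cap\Pi$ nearest to $p$. So they are equal. Letting $c\downarrow0$, we also obtain

$$P_\lambda P_\mu=P_\lambda\qquad(\lambda<\mu). \tag{3}$$

Let $\lambda>\mu$. Put $u=P_\lambda x$, $u'=p+c(u-p)$, and $n=R_\lambda u'$. By (3), $P_\mu u=p$, and hence $P_\mu u'=p$. Then (R1) gives $\langle n,P_\lambda u'-p\rangle=0$, so
$$\|n\|^2=\langle n,u'-p\rangle=c\langle n,u-p\rangle=c\langle n,u-P_\lambda u'\rangle\le0 .$$
Thus $u'\in C_\lambda$. Also $y-u'=c(x-u)$, and $x-u$ is orthogonal to $u'-u$ by (R1). For $z\in C_\lambda$ it follows that $\langle y-u',z-u'\rangle=c\langle x-u,z-u\rangle\le0$. Hence $P_\lambda y=u'$.

Composing such maps gives (2) for every positive step function $g$ with $g-1$ in the span of the functions $\mathbf 1_{(\mu,\infty]}$. For general $g\ge0$, choose step functions $g_k$ of this kind with $g_k-g\to0$ in $L^2(m_x)$. Equation (2) passes to the limit, because $R_\lambda$ is continuous and is unchanged by translation along $v$. ∎

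Put $\rho_t(\lambda)=1/(1+t\lambda)$, with $\rho_t(\infty)=0$.

LEMMA 3. *The energy $E$ is well defined, proper, lower semicontinuous, and convex. Its resolvents are*

$$J_tx=\Phi(\rho_t)x=-tv+\lim_{\varepsilon\downarrow0}\int_\varepsilon^\infty\frac{t\,P_\lambda x}{(1+t\lambda)^2}\,d\lambda, \tag{4}$$

*and they satisfy $(*)$ for all $s,t>0$. The map $J_1$ determines the resolution.*

*Proof.* For $\varepsilon<1\le N$, define $E_{\varepsilon,N}$ as in (1), integrating only over $[\varepsilon,N]$. This convex function has the $N$-Lipschitz gradient
$$v+\int_\varepsilon^NR_\lambda x\,d\lambda=v+\int(\min(\lambda,N)-\varepsilon)^+\,d\xi_x ,$$
and its value at $0$ does not depend on $\varepsilon$. By (R3), the gradients converge as $\varepsilon\downarrow0$. Integrating along segments, we see that $E_{\varepsilon,N}$ converges to a continuous convex function $E_N$ with
$$\nabla E_N(x)=v+\int\min(\lambda,N)\,d\xi_x .$$
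The $E_N$ increase to $E$. So $E$ is well defined, convex, and lower semicontinuous.

Let $f_N(\lambda)=\rho_t(\min(\lambda,N))$, $y_N=\Phi(f_N)x$, and $y=\Phi(\rho_t)x$. Then $y_N\to y$, and Lemma 2 gives
$$t\nabla E_N(y_N)=tv+\int(1-f_N)\,d\xi_x=x-y_N.$$
For $1\le M\le N$ and $z\in H$, therefore,
$$E(z)\ge E_N(z)\ge E_M(y_N)+t^{-1}\langle x-y_N,z-y_N\rangle .$$
Let $N\to\infty$ and then $M\to\infty$ to get $E(z)\ge E(y)+t^{-1}\langle x-y,z-y\rangle$. By Lemma 2, $d_\lambda(y)\le\rho_t(\lambda)d_\lambda(x)$, so $E(y)<\infty$. Thus $E$ is proper and $y=J_tx$.

The second form of (4) follows from
$$\int_\varepsilon^\infty\frac{t\,R_\lambda x}{(1+t\lambda)^2}\,d\lambda=\int(\rho_t(\varepsilon)-\rho_t)^+\,d\xi_x.$$
Identity $(*)$ follows from Lemma 2 and $(t-s)\rho_s\rho_t=t\rho_t-s\rho_s$.

Finally, let $T=J_1$. For a polynomial $p(\tau)=\sum p_j\tau^j$, Lemma 2 gives

$$\sum p_j(T^jx-T^{j+1}x)=p(1)v+\int p(\rho_1)(1-\rho_1)\,d\xi_x. \tag{5}$$

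Taking $p=\tau^n$ and $n\to\infty$ recovers $v$. Now let $a=\rho_1(\lambda)$, and take polynomials converging boundedly and pointwise on $[0,1]$ to the function equal to $1/(1-\tau)$ on $[0,a)$ and to $0$ on $[a,1]$. This recovers $R_\lambda x$. ∎

## III. PROXIMAL MAPPINGS SATISFYING HILBERT'S IDENTITY

We turn to the converse of Lemma 3. If the product of two positive semidefinite matrices is symmetric, then it is positive semidefinite. We need a nonlinear form of this fact.

LEMMA 4. *If $F$ and $G$ are positive gradients and $FG$ is a gradient, then $FG$ is a positive gradient.*

*Proof.* Let $L>0$ be a Lipschitz constant for $F$ and $G$. Put $W_c=I+cFG$ for $c\ge0$, and let $\Delta$ denote the difference of values at two given points. By Lemma 1(iv) and the monotonicity of $F$,
$$\langle\Delta W_c,\Delta G\rangle\ge\langle\Delta x,\Delta G\rangle\ge\|\Delta G\|^2/L.$$
Hence $\|\Delta G\|\le L\|\Delta W_c\|$, and $\|\Delta x\|\le K_c\|\Delta W_c\|$ with $K_c=1+cL^2$.

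Suppose $W_c$ is monotone. For $\varepsilon>0$ we then have $\|\Delta W_c+\varepsilon\Delta x\|\ge\|\Delta W_c\|$. So $(W_c+\varepsilon I)^{-1}$ is a positive gradient with Lipschitz constant $K_c$. Apply Lemma 1(iv) to it and let $\varepsilon\downarrow0$. The result is
$$\langle\Delta W_c,\Delta x\rangle\ge\|\Delta x\|^2/K_c.$$
It follows that $W_{c'}$ is monotone for $c'=c+1/(L^2K_c)$. Starting at $c=0$ and repeating this step, we find arbitrarily large $c$ for which $W_c$ is monotone. Therefore $FG=\lim W_c/c$ is monotone. ∎

LEMMA 5. *Let $s,t>0$ be distinct, and let $U=(t/s)I+(1-t/s)J_s$. Then $(*)$ holds for $(s,t)$ if and only if $J_sU=UJ_s$. In that case it also holds for $(t,s)$.*

*Proof.* For $b\in\partial\varphi(a)$, the map $U$ sends $a+sb$ to $a+tb$. Thus $U$ is bijective and $J_tU=J_s$. Composing $(*)$ on the right with $U$ gives the equivalent equation $(t-s)J_s^2=tJ_s-sJ_sU$, which says that $J_sU=UJ_s$. If this holds, then $J_t=J_sU^{-1}$ commutes with $J_s$, and the last assertion follows. ∎

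In Theorems 1.1–1.3 we assume that $(*)$ holds for one pair $s\ne t$. By Lemma 5 we may take $s<t$. Put
$$T=J_s,\qquad\kappa=t/s-1>0,\qquad U=I+\kappa(I-T),\qquad\sigma(\tau)=1+\kappa(1-\tau).$$
Then $T$ and $U$ are commuting positive gradients.

For a polynomial $p=\sum p_j\tau^j$, let $p[T]=\sum p_jT^j$. Call the polynomials $\tau^j\sigma^k$, $j,k\ge0$, *words*. Since
$$T^jU^{k+1}=UT^jU^k=(1+\kappa)T^jU^k-\kappa T^{j+1}U^k,$$
induction gives $(\tau^j\sigma^k)[T]=T^jU^k$. Consequently

$$p[T]\circ w[T]=(pw)[T]\quad\text{for every polynomial }p\text{ and word }w. \tag{6}$$

THEOREM 1.1. *Let $p$ and $q$ be polynomials.*

(i) *For every closed Lipschitz curve $\gamma$, $\oint\langle p[T]\gamma,\,d(q[T]\gamma)\rangle=0$.*

(ii) *If $p\ge0$ on $[0,1]$, then $p[T]$ is a positive gradient.*

(iii) *If $p,q\ge0$ on $[0,1]$, then for all $x,y\in H$,*

$$\langle p[T]x-p[T]y,\;q[T]x-q[T]y\rangle\ge0. \tag{7}$$

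*Proof.* (i) Fix $\gamma$. The integral is bilinear in $p$ and $q$, so it equals $\Omega(p(\tau_1)q(\tau_2))$ for a linear functional $\Omega$ on polynomials in two variables. Integration by parts shows that $\Omega$ vanishes on symmetric polynomials.

If $w$ is a word, the integral of the gradient $T$ around the closed curve $w[T]\gamma$ is zero. Thus $\Omega(\tau_1w(\tau_1)w(\tau_2))=0$, and hence
$$\Omega\big((\tau_1-\tau_2)X^jY^k\big)=0\quad(j,k\ge0),\qquad X=\tau_1\tau_2,\quad Y=\sigma(\tau_1)\sigma(\tau_2).$$
Now $Y=(1+\kappa)^2-\kappa(1+\kappa)(\tau_1+\tau_2)+\kappa^2X$, so $X$ and $Y$ generate the algebra of symmetric polynomials. Every antisymmetric polynomial is $\tau_1-\tau_2$ times a symmetric one. Therefore $\Omega=0$.

(ii) Taking $q=1$ in (i) shows that every $p[T]$ is a gradient. By Lemma 4 and induction, every $T^jU^k$ is a positive gradient. For fixed $x,y$, the functional
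$$p\mapsto\langle p[T]x-p[T]y,x-y\rangle$$
is therefore non-negative on all $\tau^j(b-\tau)^k$, where $b=1+1/\kappa$. By Hausdorff's moment theorem, it is integration against a positive measure on $[0,b]$. The moments of this measure are at most $\|x-y\|^2$, because $T$ is non-expansive. So the measure is carried by $[0,1]$, and (ii) follows.

(iii) By a limit argument we may assume $q>0$ on $[0,1]$. By (ii) and Lemma 1(v), $q[T]^{-1}$ is a positive gradient. Every closed Lipschitz curve then has the form $q[T]\gamma$, so (i) shows that $p[T]\circ q[T]^{-1}$ is a gradient. It is monotone by Lemma 4, and this is (7). ∎

For a bounded Borel function $f$ on $[0,1]$ with a finite left derivative at $1$, put
$$\tilde f(\tau)=\frac{f(1)-f(\tau)}{1-\tau}\quad(\tau<1),\qquad\tilde f(1)=f'(1).$$
For $x\in H$ and a polynomial $p$, put
$$D_x(p)=p[T]x-p[T]Tx=((1-\tau)p)[T]x .$$

THEOREM 1.2. *For each $x\in H$ there is a finite positive measure $\nu_x$ on $[0,1]$ such that $\langle D_x(p),D_x(q)\rangle=\int pq\,d\nu_x$ for all polynomials $p,q$.*

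*Proof.* By (7), $\langle D_x(p),D_x(q)\rangle\ge0$ when $p,q\ge0$ on $[0,1]$. The two-variable Hausdorff theorem [8] says that a linear functional which is non-negative on all products $\tau_1^i(1-\tau_1)^j\tau_2^k(1-\tau_2)^l$ is given by a finite positive measure on $[0,1]^2$. So there is such a measure $\pi$ with
$$\langle D_x(p),D_x(q)\rangle=\iint p(\tau_1)q(\tau_2)\,d\pi .$$
We show that $\pi$ is carried by the diagonal.

Let $w=\tau^j\sigma^k$ with $j,k\ge1$, and let $y=w[T]x$. By (6), $p[T]x-p[T]y=D_x(p\tilde w)$. Thus (7) gives
$$\iint p(\tau_1)q(\tau_2)\,\tilde w(\tau_1)\tilde w(\tau_2)\,d\pi\ge0$$
whenever $p,q\ge0$ on $[0,1]$. By Bernstein approximation, $\tilde w(\tau_1)\tilde w(\tau_2)\pi$ is a positive measure. Hence

$$\tilde w(\tau_1)\tilde w(\tau_2)\ge0\quad\text{on the support of }\pi. \tag{8}$$

For $0<\tau<1$, let $\beta(\tau)=\log\sigma(\tau)/(-\log\tau)$, and set $\beta(0)=0$ and $\beta(1)=\kappa$. This function is continuous. It is strictly increasing because, with $u=1-\tau$, the quotient $\log(1+\kappa u)/u$ strictly decreases in $u$ and $-\log(1-u)/u$ strictly increases. On $(0,1)$ the sign of $\tilde w$ is that of $j/k-\beta$. The same holds at the endpoints, since $\tilde w(0)=1$ and $\tilde w(1)=j-k\kappa$.

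If $\tau_1\ne\tau_2$, choose $j/k$ strictly between $\beta(\tau_1)$ and $\beta(\tau_2)$. Then (8) excludes $(\tau_1,\tau_2)$ from the support of $\pi$. ∎

It follows that $D_x$ extends to a linear isometry of $L^2(\nu_x)$ into $H$. For $f$ as above, define
$$f[T]x=f(1)x-D_x(\tilde f).$$
This agrees with the earlier definition on polynomials.

Call $f$ *elementary* if it is bounded, non-negative, constant near $1$, and continuous except perhaps at one point of $(0,1)$. We claim that (6) and (7) remain true when $p$ and $q$ are elementary.

To see this, write $f_k\to f$ if $f_k(1)\to f(1)$ and $\tilde f_k\to\tilde f$ boundedly and pointwise. Such convergence implies $f_k[T]x\to f[T]x$ for every $x$. It also implies $f_kw\to fw$ for each word $w$, since $\widetilde{fw}=f(1)\tilde w+w\tilde f$. So (6) and (7) pass to these limits. By linear interpolation on both sides of its discontinuity, an elementary function is a limit of continuous elementary functions. A continuous elementary $f$ is in turn a limit of the non-negative polynomials $f(1)+\delta-(1-\tau)h_\delta$, where $h_\delta$ is a polynomial uniformly within $\delta$ of $\tilde f$. This proves the claim.

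THEOREM 1.3. *If $0<a<1$, then $\mathbf 1_{[a,1]}[T]$ is the projection onto a closed convex set.*

*Proof.* Let $f=\mathbf 1_{[a,1]}$, $g=1-f$, and $P=f[T]$, so that $g[T]=I-P$. Apply (7) to the elementary functions $g\sigma^{-n}$ and $f$, at the points $U^nx$ and $y$. Using (6), we get

$$\big\langle x-Px-(g\sigma^{-n})[T]y,\;(f\sigma^n)[T]x-Py\big\rangle\ge0. \tag{9}$$

The vector $x-Px$ is the image under $D_x$ of a function vanishing on $[a,1]$. The vector $(f\sigma^n)[T]x-Px$ is the image of a function vanishing on $[0,a)$. They are therefore orthogonal, and (9) becomes

$$\langle x-Px,Px-Py\rangle\ge\big\langle(g\sigma^{-n})[T]y,\;(f\sigma^n)[T]x-Py\big\rangle. \tag{10}$$

Since $\sigma>\sigma(a)>1$ on $[0,a)$, dominated convergence gives
$$\|(g\sigma^{-n})[T]y\|=o(\sigma(a)^{-n}).$$
On $[a,1]$ we have
$$|\widetilde{f\sigma^n}|=\kappa(1+\sigma+\dots+\sigma^{n-1})\le\sigma(a)^n/(1-a),$$
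and on $[0,a)$ we have $|\widetilde{f\sigma^n}|\le1/(1-a)$. Hence $\|(f\sigma^n)[T]x-Py\|=O(\sigma(a)^n)$.

The right side of (10) thus tends to zero, and $\langle x-Px,Py-Px\rangle\le0$ for all $x,y$. By Lemma 1(ii), $P$ is the projection onto the closed convex hull of its range. ∎

We can now prove the main result.

THEOREM 2. *For a proper, lower semicontinuous, convex function $\varphi$ on a real Hilbert space, the following are equivalent.*

(a) *$T=J_1$ satisfies the midpoint equation $(**)$.*

(b) *Hilbert's identity $(*)$ holds for one pair of distinct positive numbers $s,t$.*

(c) *Hilbert's identity holds for all $s,t>0$.*

(d) *Up to an additive constant, $\varphi$ is the energy (1) of a spectral resolution.*

*In this case the resolution is unique, and the resolvents are given by (4).*

*Proof.* Lemma 3 gives (d) ⇒ (c) and the last sentence. Lemma 5, with $s=1$ and $t=\frac12$, gives (c) ⇒ (a) ⇒ (b).

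Assume (b), and return to the notation $T=J_s$ of Theorems 1.1–1.3. For $\lambda>0$, let $P_\lambda=\mathbf 1_{[\rho_s(\lambda),1]}[T]$. By Theorem 1.3 this is the projection onto a closed convex set $C_\lambda$, and

$$R_\lambda x=D_x\big(\mathbf 1_{[0,\rho_s(\lambda))}/(1-\tau)\big). \tag{11}$$

For $\lambda<\mu$, the vectors $R_\mu x$ and $R_\lambda x-R_\mu x$ come from functions carried by disjoint sets. This gives (R1). Formula (11) also shows that $d_\mu(x)$ increases to $d_\lambda(x)$ as $\mu\downarrow\lambda$, which gives (R2).

These two conditions suffice to define $m_x$ and $\xi_x$. By (11), the substitution $\tau=\rho_s(\lambda)$ carries $m_x$ to the restriction of $(1-\tau)^{-2}\nu_x$ to $[0,1)$. Hence $1-\rho_s\in L^2(m_x)$, which is (R3), and

$$\int(1-\rho_s)\,d\xi_x=D_x(\mathbf 1_{[0,1)}). \tag{12}$$

It remains to account for the point $\tau=1$. We have
$$D_x(\mathbf 1_{\{1\}})=\lim_nD_x(\tau^n)=\lim_n(T^nx-T^{n+1}x)=-\lim_nT^nx/n .$$
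The last limit is independent of $x$ because $T$ is non-expansive (compare [13]). Denote the common value of $D_x(\mathbf 1_{\{1\}})$ by $sv$. By (11), $v$ is orthogonal to $R_\lambda x$ for every $x$. Thus $d_\lambda^2$ is constant on lines parallel to $v$, and (R4) holds.

Finally, (12) gives
$$Tx=x-D_x(1)=x-sv+\int(\rho_s-1)\,d\xi_x=\Phi(\rho_s)x .$$
By Lemma 3, $\varphi$ and the energy of this resolution have the same resolvent $J_s$. They therefore differ by a constant. ∎

## IV. CONES, COMMUTING RESOLVENTS, AND GRADIENT FLOWS

Call $\varphi$ *spectral* if it satisfies the conditions of Theorem 2.

COROLLARY 1. *A spectral function attains its minimum if and only if $v=0$ and $\bigcap_\lambda C_\lambda\neq\emptyset$. This intersection is then the set of minimizers, and*
$$\varphi(x)=\min\varphi+\frac12\int_0^\infty d_\lambda(x)^2\,d\lambda.$$

*Proof.* By (4), $\|x-J_1x\|^2=\|v\|^2+\int(1-\rho_1)^2\,dm_x$. So $x$ is a minimizer exactly when $v=0$ and $m_x=0$. The formula follows on subtracting from (1) its value at a minimizer. ∎

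For cones, (R1) is equivalent to Zarantonello's order relation (3). One direction was proved in Lemma 2. Conversely, suppose (3) holds. The identity $\langle z,Pz\rangle=\|Pz\|^2$ for conical projections gives
$$\langle x,P_\lambda x\rangle=\|P_\lambda x\|^2=\langle P_\mu x,P_\lambda x\rangle.$$
Thus $x-P_\mu x$ is orthogonal to $P_\lambda x$ as well as to $P_\mu x$. The homogeneous case of Theorem 2 therefore returns us to the setting of [9, 15].

COROLLARY 2. *A map $T:H\to H$ has the form $Tx=\int_0^\infty(1+\lambda)^{-2}P_\lambda x\,d\lambda$, for closed convex cones satisfying (R2) and (3), if and only if it is a positively homogeneous proximal mapping and $T(x+Tx)=Tx+T^2x$ for all $x$.*

*Proof.* For positively homogeneous $T$, the stated equation is $(**)$. So necessity follows from Theorem 2. For sufficiency, Theorem 2 supplies a resolution. Formula (5) at $x=0$ gives $v=0$. It also expresses each $R_\lambda$ as a pointwise limit of positively homogeneous maps, so each $C_\lambda$ is a cone. ∎

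COROLLARY 3. *Suppose $\partial\varphi(x)$ has at most one element for each $x$. Then $\varphi$ is spectral if and only if $J_sJ_t=J_tJ_s$ for one pair $s\ne t$.*

*Proof.* Necessity follows from Theorem 2(c). If $w=J_sJ_tx=J_tJ_sx$, then $(J_tx-w)/s$ and $(J_sx-w)/t$ both belong to $\partial\varphi(w)$. Their equality is $(*)$. ∎

The hypothesis on $\partial\varphi$ cannot be omitted. For $\varphi(x)=|x|$ on $\mathbf R$ we have $J_sJ_t=J_{s+t}$, but $(*)$ fails at $x=t>s$.

Suppose now that the domain of $\varphi$ is dense. We use the following facts from [6]. For each $x$ there is a unique continuous curve $u:[0,\infty)\to H$, locally Lipschitz on $(0,\infty)$, with $u(0)=x$ and $-u'\in\partial\varphi(u)$ almost everywhere. The maps $S_rx=u(r)$ form a non-expansive semigroup, and $S_rx=\lim_nJ_{r/n}^nx$ for $r>0$. In particular, $\|S_rx\|=O(1+r)$.

THEOREM 3. *If the proper, lower semicontinuous, convex function $\varphi$ has dense domain, the following are equivalent.*

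(a) *$\varphi$ is spectral.*

(b) *Whenever $u$ is a trajectory of the gradient flow, so is $r\mapsto\theta u(r)+(1-\theta)u(r+h)$, for all $h>0$ and $0\le\theta\le1$.*

(c) *For every $t>0$ and $x\in H$,*
$$J_tx=\frac1t\int_0^\infty e^{-r/t}S_rx\,dr. \tag{13}$$

(d) *Formula (13) holds for all $x$ and two distinct values of $t$.*

*In this case $S_r=\Phi(e^{-r\lambda})$ for $r>0$.*

*Proof.* Assume (a). Then $J_{r/n}^n=\Phi((1+r\lambda/n)^{-n})$, and
$$0\le1-(1+r\lambda/n)^{-n}\le\min(r\lambda,1).$$
Dominated convergence gives $S_r=\Phi(e^{-r\lambda})$. Lemma 2, with $g=\theta+(1-\theta)e^{-h\lambda}$, now gives (b).

For the remaining implications, let $X$ be an exponential random variable with mean $t$, and put $w(r)=\mathbf E\,S_{r+X}x$. Then $w(0)$ is the right side of (13). The curve $w$ is continuously differentiable, with

$$-w'(r)=(S_rx-w(r))/t. \tag{14}$$

Assume (b). Call an integrable random variable $Z\ge0$ *good* if $S_r(\mathbf E\,S_Zx)=\mathbf E\,S_{r+Z}x$ for all $r$ and $x$. By (b), variables with values in $\{0,h\}$ are good. A sum of two independent good variables is good, by applying the definition twice.

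In the binary expansion $X=\sum_{k\in\mathbf Z}2^kB_k$, the digits $B_k$ are independent, since the exponential density factors over them. The finite partial sums are therefore good, and so is $X$ by dominated convergence. Hence $w$ is a trajectory. By (14) and the closedness of the graph of $\partial\varphi$, we get $(x-w(0))/t\in\partial\varphi(w(0))$. This proves (c), which implies (d).

Assume (13) holds for $s$ and $t$, with $s\ne t$. Then $w(r)=J_tS_rx$, so (14) gives $-w'\in\partial\varphi(w)$. By uniqueness of trajectories, $w(r)=S_rJ_tx$. Let $Y$ be exponential with mean $s$ and independent of $X$. Then
$$J_sJ_tx=\mathbf E\,w(Y)=\mathbf E\,S_{X+Y}x=\int_0^\infty\frac{e^{-r/t}-e^{-r/s}}{t-s}\,S_rx\,dr=\frac{tJ_tx-sJ_sx}{t-s}.$$
Theorem 2 gives (a). ∎

We leave two questions open.

QUESTION 2. *In Theorem 3(d), is one value of $t$ enough?*

QUESTION 3. *Which convex functions with multivalued subdifferential have commuting resolvents?*

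An answer to Question 3 would have to include both the non-smooth spectral functions found here and those one-homogeneous functionals of [7] whose resolvents coincide with their gradient flows.
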